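# A Reversal Argument for Selecting Sets of Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia, Reddi and Shah proved that when evaluations of alternatives are sufficiently noisy, every $k$-subset that is most likely to contain the best alternative consists of $k$ alternatives with the highest (generalized) Borda scores. We give a short proof that works with the exact posterior instead of a linear approximation to it. Reversing a ranking below its top alternative shows that the probability of being best is an exponential of the score times a sum of hyperbolic cosines, and the theorem can be read off from this formula. The proof widens the admissible range of noise levels from exponentially small to inverse polynomial. It also yields the two companion theorems on top subsets and top tuples.

## 1 Introduction

Suppose that a laboratory receives many candidate designs, can afford to test only $k$ of them, and has a collection of unreliable votes to guide its choice. Testing will reveal the best design on the shortlist, so the shortlist should be as likely as possible to contain the best design overall. Procaccia, Reddi and Shah [7] formalized this problem, motivated by the RNA design game EteRNA. They showed that it is $\mathcal{NP}$-hard in general. Their main theorem [7, Theorem 3.3] says that under sufficiently high noise, an optimal shortlist consists of $k$ alternatives that win the most pairwise comparisons.

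In this paper we show that the theorem follows from one symmetry: *reversing a ranking negates its net support in the data*.

### 1.1 Our approach and results

The proof in [7] has four steps.

1. Replace the likelihood by its linearization around the uniform distribution.
2. Bound the error with a binomial expansion.
3. Evaluate the linearization by counting, in three cases, the rankings that place one alternative above another (their Claim 3.4).
4. Transfer strict inequalities from the linearization back to the likelihood.

The shortest version of this argument that we know differentiates the likelihood at the uniform distribution and does the count by linearity of expectation. It then appeals to the finiteness of the set of possible vote counts, and so gives no explicit noise threshold.

Our proof has no surrogate objective, no first-order coefficient to compute, and no passage to a limit. It consists of an exact identity, Equation (2), and the inequality $1\le\cosh x\le e^{x^2/2}$. The underlying cancellation between opposite votes is the same as in [7]. The saving comes from applying it to the likelihood itself.

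The resulting statement is also stronger. Let there be $m$ alternatives and $n$ votes per pair, and let $\gamma<1$ be the noise parameter. The proof in [7] requires $1-\gamma<2^{-n\binom m2}$, whereas ours allows $1-\gamma$ of order $1/(n^2m^4)$. Section 3 contains the entire proof of the main theorem. Sections 4 and 5 use the same reversal to prove Theorems 4.1 and 5.1 of [7].

### 1.2 Related work

The connection between Borda count and the most probable winner under high noise is due to Young [8], who considered $k=1$. The model, the objectives, the scoring methods and the qualitative statements of all three theorems below are from [7]. We use none of the results of that paper in our proofs.

Technically, the closest work is that of Azari Soufiani, Parkes and Xia [2], who study the most probable winner under the Mallows model [6]. Their Lemma 1 writes the likelihood in terms of pairwise margins, as we do. In their Lemmas 4 and 5 they factor out the top alternative and evaluate the remaining sum for particular profiles, in order to construct counterexamples to voting axioms. Our observation is that reversal bounds this sum for every dataset, tightly enough to prove the theorem. Both of our tools are classical. Reversal is the usual reason that the null distribution of Kendall's rank correlation [5] is symmetric, and the bound on $\cosh$ is familiar from proofs of Chernoff bounds (see, e.g., [1, Appendix A]).

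Other models admit closed forms. Conitzer and Sandholm [3] construct a noise model under which Borda count is exactly a maximum likelihood estimator. If the ground truth is allowed to contain cycles, the posterior factors over pairs of alternatives [2, 4]. This factorization is unavailable here, because the ground truth must be a ranking.

## 2 The Model

We work in the *noisy choice model* of [7]. Let $A$ be a set of $m$ alternatives, and let $1\le k\le m$. For $B\subseteq A$, let $L(B)$ be the set of rankings of $B$. We write $\sigma(a)<\sigma(b)$ when the ranking $\sigma$ places $a$ above $b$. A hidden ranking $\sigma^*$ is drawn uniformly from $L(A)$, and $a^*$ denotes its top alternative.

A dataset $D$ specifies, for all distinct $a,b\in A$, the number $n_{ab}$ of votes for $a$ over $b$. These are nonnegative integers satisfying $n_{ab}+n_{ba}=n$, for a fixed $n\ge1$. The likelihood is

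$$\Pr[D\mid\sigma^*=\sigma]=\frac{\gamma^{d(\sigma,D)}}{Z_\gamma},\qquad d(\sigma,D)=\sum_{a,b:\ \sigma(a)<\sigma(b)}n_{ba},\tag{1}$$

where $0<\gamma<1$ and $Z_\gamma$ does not depend on $\sigma$. (Integrality and $\gamma<1$ are also assumed in the proof in [7]. At $\gamma=1$ the data carry no information.) The model includes *noisy comparisons*, where each pair is compared $n$ times independently, and *noisy orders*, where $n$ rankings are drawn independently from the Mallows distribution.

The *score* of an alternative is

$$\mathrm{sc}(a)=\sum_{b\ne a}n_{ab}.$$

Under noisy orders this is the Borda score. We denote by $\arg\max_a^k\mathrm{sc}(a)$ the family of $k$-subsets $S$ such that no alternative outside $S$ has a higher score than an alternative in $S$. Equivalently, these are the $k$-subsets with the largest total score.

Throughout, we set

$$t=\ln(1/\gamma)>0,\qquad M=\frac n2\binom{m-1}{2}.$$

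The symbol $\propto$ hides a positive factor that does not depend on the ranking, alternative, subset or tuple being evaluated.

## 3 Capturing the Top Alternative

We begin with the shortlisting problem from the introduction.

**Objective 1** *Choose a $k$-subset $S\subseteq A$ that maximizes $\Pr[a^*\in S\mid D]$.*

**Theorem 3.1** *If $tM^2\le2$, then for every dataset and every $k$, all optimal solutions to Objective 1 belong to $\arg\max_a^k\mathrm{sc}(a)$.*

For $m\ge3$ the hypothesis says that $\gamma\ge\gamma'=e^{-2/M^2}$, and for $m\le2$ it holds for every $\gamma$. Since $\gamma'<1$ depends only on $n$ and $m$, this is Theorem 3.3 of [7] with an explicit threshold.

**Proof** For a ranking $\tau$ of any subset of $A$, define its *net support* by

$$w(\tau)=\sum_{x,y:\ \tau(x)<\tau(y)}\Big(n_{xy}-\frac n2\Big).$$

Since $n_{xy}+n_{yx}=n$, reversing $\tau$ negates $w(\tau)$. For the same reason, $d(\sigma,D)=\frac n2\binom m2-w(\sigma)$ for $\sigma\in L(A)$, so Bayes' rule gives $\Pr[\sigma^*=\sigma\mid D]\propto e^{t\,w(\sigma)}$.

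A ranking with top alternative $a$ consists of $a$ followed by some $\tau\in L(A\setminus\{a\})$, and its net support is $\mathrm{sc}(a)-\frac n2(m-1)+w(\tau)$. Summing over $\tau$, and averaging each term with the term of the reversed ranking, we get

$$\Pr[a^*=a\mid D]\ \propto\ e^{t\,\mathrm{sc}(a)}\sum_{\tau\in L(A\setminus\{a\})}\cosh\big(t\,w(\tau)\big).\tag{2}$$

Each $\tau$ here orders $\binom{m-1}2$ pairs, so $|w(\tau)|\le M$ and

$$1\le\cosh\big(t\,w(\tau)\big)\le\cosh(tM)<e^t.\tag{3}$$

The last inequality is trivial if $M=0$. Otherwise $\cosh(tM)<e^{t^2M^2/2}\le e^t$, where the first step compares power series using $(2j)!\ge2^jj!$, which is strict for $j\ge 2$.

Thus the right-hand side of (2), divided by $(m-1)!$, lies in the interval $\big[e^{t\,\mathrm{sc}(a)},\,e^{t(\mathrm{sc}(a)+1)}\big)$. As scores are integers, an alternative with a higher score is strictly more likely to be $a^*$. Any $k$-subset outside $\arg\max_a^k\mathrm{sc}(a)$ can therefore be strictly improved by exchanging one of its members for a higher-scoring nonmember. ∎

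Procaccia et al. also note that, as $\gamma\to1$, *every* set in $\arg\max_a^k\mathrm{sc}(a)$ becomes optimal up to an arbitrarily small additive error. Equation (2) gives this too, with a bound that holds at all noise levels.

**Corollary 3.2** *For every $\gamma\in(0,1)$, every $S\in\arg\max_a^k\mathrm{sc}(a)$ and every $k$-subset $S'$,*

$$\Pr[a^*\in S\mid D]\ \ge\ \frac{\Pr[a^*\in S'\mid D]}{\cosh(tM)}\ \ge\ \Pr[a^*\in S'\mid D]-\frac{t^2M^2}{2}.$$

**Proof** We have $\sum_{a\in S}e^{t\,\mathrm{sc}(a)}\ge\sum_{a\in S'}e^{t\,\mathrm{sc}(a)}$, and every hyperbolic cosine in (2) lies in $[1,\cosh(tM)]$. This proves the first inequality. The second follows from $1/\cosh x\ge e^{-x^2/2}\ge1-x^2/2$. ∎

## 4 Recovering the Top Subset

The second objective of [7] asks for all of the $k$ best alternatives, in any order.

**Objective 2** *Choose a $k$-subset $S\subseteq A$ that is most likely, given $D$, to occupy the first $k$ positions of $\sigma^*$.*

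**Theorem 4.1** *If $tM^2\le2$, then for every dataset and every $k$, all optimal solutions to Objective 2 belong to $\arg\max_a^k\mathrm{sc}(a)$.*

**Proof** The case $k=m$ is trivial, so let $k<m$. Write $\mathrm{sc}(S)=\sum_{a\in S}\mathrm{sc}(a)$. If $\sigma$ consists of $\pi\in L(S)$ followed by $\tau\in L(A\setminus S)$, then

$$w(\sigma)=\mathrm{sc}(S)-\frac{n}{2}k(m-1)+w(\pi)+w(\tau).\tag{4}$$

Indeed, the first two terms together equal $\sum_{a\in S}\sum_{b\ne a}(n_{ab}-n/2)$. The pairs inside $S$ cancel in this sum, leaving those with $a\in S$ and $b\notin S$.

Reversing both $\pi$ and $\tau$ negates $w(\pi)+w(\tau)$, so the probability in Objective 2 is proportional to

$$e^{t\,\mathrm{sc}(S)}\sum_{\pi,\tau}\cosh\big(t\,(w(\pi)+w(\tau))\big).$$

Together, $\pi$ and $\tau$ order $\binom m2-k(m-k)\le\binom{m-1}2$ pairs. As in (3), each of the $k!\,(m-k)!$ summands lies in $[1,e^t)$. Hence a subset with a larger total score has a strictly larger probability. ∎

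## 5 Recovering the Top Tuple

The third objective also asks for the order of the $k$ best alternatives.

**Objective 3** *Choose a tuple $\pi=(a_1,\dots,a_k)$ of distinct alternatives that is most likely, given $D$, to be the $k$-prefix of $\sigma^*$.*

Following [7], the score of such a tuple is the integer

$$\mathrm{sc}(\pi)=\sum_{i=1}^k\mathrm{sc}(a_i)-\sum_{i<j}n_{a_ja_i}.$$

**Theorem 5.1** *If $tM^2\le2$, then for every dataset and every $k$, all optimal solutions to Objective 3 maximize $\mathrm{sc}(\pi)$.*

**Proof** Let $S=\{a_1,\dots,a_k\}$. We have $w(\pi)=\frac n2\binom k2-\sum_{i<j}n_{a_ja_i}$. By (4), which also holds for $k=m$, the ranking formed by $\pi$ followed by $\tau$ has net support $\mathrm{sc}(\pi)+w(\tau)$ plus a constant depending only on $n$, $m$ and $k$. Reversing $\tau$, we find that the probability in Objective 3 is proportional to

$$e^{t\,\mathrm{sc}(\pi)}\sum_{\tau\in L(A\setminus S)}\cosh\big(t\,w(\tau)\big).$$

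Since $|w(\tau)|\le M$, each of the $(m-k)!$ summands lies in $[1,e^t)$. Hence a tuple with a higher score has a strictly larger probability. ∎

## 6 Discussion

Equation (2) explains why scores decide the shortlist under high noise. One point of score multiplies the probability of being best by $e^t$. The comparisons among the other alternatives contribute a factor that is even in $t$, and this factor varies by at most $e^{t^2M^2/2}$.

Our range of $\gamma$ always contains the one obtained in [7]. This is clear for $m\le 2$. For $m\ge3$, put $N=n\binom m2\ge3$. Then $M\le N/2$, so

$$1-\gamma'\ge1-e^{-8/N^2}\ge4/N^2>2^{-N}.$$

For $m=n=10$, the admissible value of $1-\gamma$ grows from $2^{-450}$ to about $6\cdot10^{-5}$. This is still a far noisier regime than the one simulated in [7].

The proofs use the hypothesis only through the condition $\cosh(tM)<e^t$, and for three alternatives this condition can be necessary. Under noisy comparisons, let $A=\{a,b,c\}$ and $n=4r+2$, so that $M=n/2$, and take

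$$n_{ab}=3r+1,\qquad n_{ac}=2r+1,\qquad n_{bc}=4r+2.$$

The scores of $a$, $b$ and $c$ are $5r+2$, $5r+3$ and $2r+1$, so $b$ alone has the highest score. However, (2) gives

$$\frac{\Pr[a^*=a\mid D]}{\Pr[a^*=b\mid D]}=e^{-t}\cosh(tM).$$

The conclusion of Theorem 3.1 therefore fails for $k=1$ as soon as $\cosh(tM)\ge e^t$. For any fixed $\lambda>2$, this happens at $t=\lambda/M^2$ once $r$ is large, because $\ln\cosh x\sim x^2/2$ as $x\to0$. The constant $2$ in Theorem 3.1 thus cannot be increased. We do not claim that the dependence on $m$ is optimal.

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, third edition, 2008.

[2] H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. In *Advances in Neural Information Processing Systems 27*, pages 3185–3193, 2014. Lemma numbers refer to arXiv:1410.7856.

[3] V. Conitzer and T. Sandholm. Common voting rules as maximum likelihood estimators. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence (UAI)*, pages 145–152, 2005.

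[4] E. Elkind and N. Shah. Electing the most probable without eliminating the irrational: Voting over intransitive domains. In *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence (UAI)*, 2014.

[5] M. G. Kendall. A new measure of rank correlation. *Biometrika*, 30:81–93, 1938.

[6] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44:114–130, 1957.

[7] A. D. Procaccia, S. J. Reddi, and N. Shah. A maximum likelihood approach for selecting sets of alternatives. In *Proceedings of the 28th Conference on Uncertainty in Artificial Intelligence (UAI)*, 2012. arXiv:1210.4882.

[8] H. P. Young. Condorcet's theory of voting. *American Political Science Review*, 82(4):1231–1244, 1988.
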